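\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}

\title{All-Pay Auctions with Agent Failures:\\ A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an all-pay auction for an item of known common value, in which each of $n\geq2$ risk-neutral bidders participates independently, with a publicly known positive probability. Lewenberg, Lev, Bachrach and Rosenschein showed that if at most one bidder is certain to participate, then the Nash equilibrium is unique, and they determined its strategies and profits. We give a short, self-contained proof of their theorem. After indexing each bidder's actions by a uniform random rank, we use one inequality twice: first to show that all participants earn the same profit, and then to show that they all use the same bid function. This function can then be read off, with no analysis of the supports of the strategies. The same argument recovers all the equilibria when two or more bidders are certain to participate.
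\end{abstract}

\section{Introduction}

Many competitions reward only the best entry, although every entrant bears the cost of preparing one. Programming contests, lobbying campaigns and races for a patent are all of this kind, and their usual model is the \emph{all-pay auction}. Often the competitors do not know who else will show up. A programmer may know her possible rivals, and how often each of them enters, and still have to choose her effort without seeing who has entered this time.

\citet{LLBR17} modeled this by letting bidder $i$ participate with probability $p_i$, independently of the others, in an auction for an item that everyone values at $1$. Their main result (their Theorem~1) concerns $0<p_1\leq\dots\leq p_n\leq1$ with $p_{n-1}<1$. It says that there is exactly one Nash equilibrium, that every participant expects a profit of $\prod_{j<n}(1-p_j)$, and that a single continuous function describes all the strategies. The difficulty lies in uniqueness, which is claimed among all mixed profiles, and which is false for three or more bidders who never fail \citep{BKV96}. The original proof uses 23 lemmas, largely about the atoms, gaps and endpoints of the supports, and then solves for the strategies one interval at a time.

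We prove the whole theorem with three short lemmas and a direct check of existence. Give each bidder a uniform random \emph{rank}, let the lowest ranks stand for failure, and arrange the bids in increasing order over the remaining ranks. A one-line inequality shows that participants of equal rank make equal bids. Hence the most reliable bidder wins, at rank $t$, with the probability that each opponent either fails or has a lower rank. That probability depends only on $t$ and the $p_j$, and the bid is that probability minus the profit.

We never have to exclude gaps, locate or order the endpoints of the supports, or recurse over intervals. Nor do we distinguish between equal and unequal participation probabilities. The structure of the supports, including the possible atom at $0$, comes out of the final formula. No result from auction theory is used without proof.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model and the ranks. In Section~\ref{sec:main} we state the characterization and verify that the equilibrium exists. Section~\ref{sec:conclusion} concludes. The uniqueness proof is in the appendix, followed by a separate treatment of the case $p_{n-1}=1$.

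\section{Related Work}\label{sec:related}

The all-pay auction with complete information was analyzed by \citet{HR89}, and its equilibria were fully described by \citet{BKV96}. Auctions with a random number of bidders go back to \citet{MM87}. The model and the results treated here are those of \citet{LLBR17}, and our contribution is the proof. Two ingredients of their argument have counterparts in ours: comparing profits at the highest bids (their Lemma~6), and cancelling the factors shared by two bidders' winning probabilities (their Lemma~16). They cancel at bids that lie in both bidders' supports. We use an inequality that needs a best response of only one of the two, so we do not have to know how the supports overlap. Our Lemma~\ref{lem:ties} is the standard observation that a slightly higher bid wins all ties.

A close relative of the model arises in price competition, when each consumer is aware of each firm independently \citep{Ire93,McA94}. That game amounts to an auction in which only the winner pays. Building on \citet{Spi06}, \citet{Sze11} proved that its equilibrium is unique. \citet{AV22} proved uniqueness for a wider class of awareness patterns, showing that the supports are nested intervals with a common endpoint and that profits are proportional to reach. The last property corresponds to the equality of profits here. \citet{AW26} express those equilibria through quantile functions, relying on \citet{AV22} for uniqueness.

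Our ranks are quantiles, a familiar device related to the distributional strategies of \citet{MW85}. \citet{Ding26} uses quantiles to solve two-bidder all-pay auctions with independent private values, starting from known lemmas on gaps, atoms and common supports. Finally, \citet{CH13} prove uniqueness in a class of auctions with i.i.d.\ values by ruling out asymmetric equilibria. We follow the same broad plan, although our bidders are not identical and the symmetry appears only in terms of ranks.

\section{Model}\label{sec:model}

There are $n\geq2$ risk-neutral bidders and one item, worth $1$ to each of them. Bidder $i$ participates with probability $p_i$ and fails with probability $q_i=1-p_i$, independently of the others. These probabilities are common knowledge, but bidders do not observe who else participates. As in \citet{LLBR17}, we discard bidders who never participate and order the rest so that
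\[
0<p_1\leq\dots\leq p_n\leq1,\qquad\text{that is,}\qquad 1>q_1\geq\dots\geq q_n\geq0.
\]
Each participant pays a nonnegative bid, and the highest bidders share the item equally.\footnote{Restricting bids to $[0,1]$ does not change the equilibria, since a bid above $1$ always loses money and a bid of $0$ never does.} A bidder who fails gets $0$.

A strategy of bidder $i$ is an arbitrary cumulative distribution function (CDF) $F_i$, from which the bid is drawn upon participating. Let $M_i$ be the highest bid among $i$'s participating opponents, with $M_i=-\infty$ if there are none. For $x\geq0$, put
\[
G_i(x)=q_i+p_iF_i(x),\qquad W_i(x)=\Pr[M_i\leq x]=\prod_{j\neq i}G_j(x).
\]
Let $\pi_i(x)$ be the expected profit of $i$ from participating and bidding $x$. A tie yields at most half of the item, so
\begin{equation}\label{eq:profit}
\Pr[M_i<x]\;\leq\;\pi_i(x)+x\;\leq\;W_i(x)-\tfrac12\Pr[M_i=x].
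\end{equation}
Write $u_i=\sup_{x\geq0}\pi_i(x)$, and call $x$ a \emph{best response} of $i$ if $\pi_i(x)=u_i$. A profile is a Nash equilibrium if each $F_i$ gives probability one to the best responses of $i$. In that case $u_i$ is the expected profit of $i$ when participating.

\subsection{Ranks}

Given any profile, define for $t\in(0,1)$
\[
b_i(t)=\min\{x\geq0: G_i(x)\geq t\}.
\]
The minimum exists because $G_i$ is right-continuous and tends to $1$. The function $b_i$ is nondecreasing, and for all $x\geq0$,
\begin{equation}\label{eq:quantile}
b_i(t)\leq x\iff t\leq G_i(x).
\end{equation}
Draw independent \emph{ranks} $t_1,\dots,t_n$ uniformly from $(0,1)$. Let bidder $i$ fail if $t_i\leq q_i$, and bid $b_i(t_i)$ otherwise. This reproduces the profile, since by \eqref{eq:quantile} bidder $i$ participates and bids at most $x$ with probability $G_i(x)-q_i=p_iF_i(x)$. In particular, in an equilibrium $b_i(t)$ is a best response of $i$ for almost every $t\in(q_i,1)$.

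\section{Bidders with Individual Failure Probabilities}\label{sec:main}

Define, for $t\in[0,1]$,
\[
\lambda=\prod_{j=1}^{n-1}q_j,\qquad
\Phi(t)=\prod_{j=1}^{n-1}\max\{q_j,t\},\qquad
\beta(t)=\Phi(t)-\lambda .
\]
The function $\beta$ is continuous, vanishes on $[0,q_{n-1}]$, and increases strictly from $0$ to $1-\lambda$ on $[q_{n-1},1]$. Let $z:[0,1-\lambda]\to[q_{n-1},1]$ be the inverse of this increasing part. Then $z$ is continuous, and
\begin{equation}\label{eq:z}
\beta(t)\leq x\iff t\leq z(x).
\end{equation}

\subsection{Equilibrium Properties}

We first state the main theorem, with the function $z$ made explicit.

\begin{thm}[\citealp{LLBR17}]\label{thm:main}
If $p_{n-1}<1$, the auction has exactly one Nash equilibrium. It is given by
\begin{equation}\label{eq:cdf}
F_i(x)=\max\left\{0,\ \frac{z(x)+p_i-1}{p_i}\right\},\qquad 0\leq x\leq1-\lambda,
\end{equation}
and each participant's expected profit is $\lambda=\prod_{j=1}^{n-1}(1-p_j)$. In particular, $F_i=(z+p_i-1)/p_i$ on every interval where $i$ has positive density, and $p_i=p_j$ implies $F_i=F_j$.
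\end{thm}

\citet{LLBR17} handle the remaining case by reducing it to the characterization of \citet{BKV96}. Our argument gives it directly, in the following form.

\begin{thm}\label{thm:zero}
If $p_{n-1}=1$, every bidder's expected profit is $0$ in every Nash equilibrium, and the equilibria are exactly the following profiles. Choose numbers $a_i\in[q_i,1]$, at least two of which are $0$, and an index $m$ with $a_m=0$. Let $\zeta:[0,1]\to[0,1]$ be the inverse of $\Psi(t)=\prod_{j\neq m}\max\{a_j,t\}$, and set
\[
F_i(x)=\frac{\max\{a_i,\zeta(x)\}+p_i-1}{p_i},\qquad 0\leq x\leq1.
\]
\end{thm}

Both theorems are proved in the appendix. The proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:zero}.

\subsection{Symmetric Equilibrium}

We now check existence. In terms of ranks, all the bidders follow one rule, and they differ only in the ranks at which they fail.

\begin{thm}\label{thm:exist}
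Let each bidder $i$ bid $\beta(t_i)$ whenever $t_i>q_i$. This profile has the CDFs \eqref{eq:cdf}, and it is a Nash equilibrium in which each participant's expected profit is $\lambda$.
\end{thm}

\begin{proof}
Let $x\in[0,1-\lambda]$. By \eqref{eq:z},
\[
G_i(x)=\Pr[t_i\leq q_i\text{ or }\beta(t_i)\leq x]=\max\{q_i,z(x)\},
\]
which is \eqref{eq:cdf}. Thus $G_n(x)=z(x)$ and $W_n(x)=\Phi(z(x))=\lambda+x$. For $i<n$, we get $W_i(x)$ from $W_n(x)$ by replacing the factor $\max\{q_i,z(x)\}$ with $z(x)$. So for every $i$,
\[
W_i(x)\leq\lambda+x,\qquad\text{with equality if }z(x)\geq q_i .
\]
By \eqref{eq:profit}, no bid in $[0,1-\lambda]$ earns more than $\lambda$. Higher bids earn less than $\lambda$ even when they win.

Now let $x=\beta(t)$ with $t>q_i$. Then $z(x)\geq t>q_i$, so $W_i(x)=\lambda+x$. No opponent of $i$ has an atom at $x$: as $\beta$ increases strictly on $[q_{n-1},1]$, the only possible atom is one of bidder $n$ at $0$, and all the other bidders' bids are positive. Hence \eqref{eq:profit} gives $\pi_i(x)=\lambda$.
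\end{proof}

\begin{example}
Take $(p_1,p_2,p_3,p_4)=(\frac13,\frac12,\frac34,1)$, as in \citet{LLBR17}. Then $\lambda=\frac1{12}$, and the whole equilibrium is described by
\[
\beta(t)=\max\{\tfrac23,t\}\cdot\max\{\tfrac12,t\}\cdot\max\{\tfrac14,t\}-\tfrac1{12}.
\]
Every support ends at $\beta(1)=\frac{11}{12}$. Those of bidders 1 and 2 begin at $\beta(\frac23)=\frac{23}{108}$ and $\beta(\frac12)=\frac1{12}$, and the other two begin at $0$. Only bidder 4 participates at ranks below $\frac14$, where $\beta$ vanishes, so this bidder has an atom of size $\frac14$ at $0$.
\end{example}

\section{Conclusion and Discussion}\label{sec:conclusion}

Once failures are counted as the lowest ranks, bidders of different reliability behave alike, and a single bid function replaces the piecewise description of their strategies. The proof also isolates the role of the hypothesis $p_{n-1}<1$. It makes the common profit $u$ positive, so that the factor $u+x$ in inequality~\eqref{eq:key} below can always be cancelled. When $p_{n-1}=1$, cancellation fails only at the bid $0$, and the mass placed on that bid is precisely the freedom left in Theorem~\ref{thm:zero}.

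The argument uses independence to write $W_i$ as a product, and it uses the common value to put all the bidders' profits on one scale. It would be interesting to know how much of it survives with correlated failures or unequal values.

\begin{thebibliography}{13}

\bibitem[Albrecht and Whitmeyer(2026)]{AW26}
Brian~C. Albrecht and Mark Whitmeyer.
\newblock Pass-through with price dispersion.
\newblock arXiv:2601.17964, 2026.

\bibitem[Armstrong and Vickers(2022)]{AV22}
Mark Armstrong and John Vickers.
\newblock Patterns of competitive interaction.
\newblock \emph{Econometrica}, 90(1):153--191, 2022.

\bibitem[Baye et~al.(1996)Baye, Kovenock, and de~Vries]{BKV96}
Michael~R. Baye, Dan Kovenock, and Casper~G. de~Vries.
\newblock The all-pay auction with complete information.
\newblock \emph{Economic Theory}, 8(2):291--305, 1996.

\bibitem[Chawla and Hartline(2013)]{CH13}
Shuchi Chawla and Jason~D. Hartline.
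\newblock Auctions with unique equilibria.
\newblock In \emph{Proceedings of the 14th ACM Conference on Electronic Commerce (EC)}, 2013.

\bibitem[Ding(2026)]{Ding26}
Yijia Ding.
\newblock An explicit solution for the two-bidder all-pay auction with arbitrary type distributions.
\newblock arXiv:2609.14041, 2026.

\bibitem[Hillman and Riley(1989)]{HR89}
Arye~L. Hillman and John~G. Riley.
\newblock Politically contestable rents and transfers.
\newblock \emph{Economics \& Politics}, 1(1):17--39, 1989.

\bibitem[Ireland(1993)]{Ire93}
Norman~J. Ireland.
\newblock The provision of information in a Bertrand oligopoly.
\newblock \emph{Journal of Industrial Economics}, 41(1):61--76, 1993.

\bibitem[Lewenberg et~al.(2017)Lewenberg, Lev, Bachrach, and Rosenschein]{LLBR17}
Yoad Lewenberg, Omer Lev, Yoram Bachrach, and Jeffrey~S. Rosenschein.
\newblock Agent failures in all-pay auctions.
\newblock arXiv:1702.04138, 2017.

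\bibitem[McAfee(1994)]{McA94}
R.~Preston McAfee.
\newblock Endogenous availability, cartels, and merger in an equilibrium price dispersion.
\newblock \emph{Journal of Economic Theory}, 62(1):24--47, 1994.

\bibitem[McAfee and McMillan(1987)]{MM87}
R.~Preston McAfee and John McMillan.
\newblock Auctions with a stochastic number of bidders.
\newblock \emph{Journal of Economic Theory}, 43(1):1--19, 1987.

\bibitem[Milgrom and Weber(1985)]{MW85}
Paul~R. Milgrom and Robert~J. Weber.
\newblock Distributional strategies for games with incomplete information.
\newblock \emph{Mathematics of Operations Research}, 10(4):619--632, 1985.

\bibitem[Spiegler(2006)]{Spi06}
Ran Spiegler.
\newblock The market for quacks.
\newblock \emph{Review of Economic Studies}, 73(4):1113--1131, 2006.

\bibitem[Szech(2011)]{Sze11}
Nora Szech.
\newblock Becoming a bad doctor.
\newblock \emph{Journal of Economic Behavior \& Organization}, 80:244--257, 2011.

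\end{thebibliography}

\appendix

\section*{Proof of Theorem~\ref{thm:main}}

Fix any Nash equilibrium. The three lemmas do not assume that $p_{n-1}<1$.

\begin{lem}\label{lem:ties}
For every $i$ and every $x\geq0$, we have $W_i(x)\leq u_i+x$. If $x$ is a best response of $i$, then $\Pr[M_i<x]=W_i(x)=u_i+x$.
\end{lem}

\begin{proof}
By \eqref{eq:profit}, $W_i(x)\leq\Pr[M_i<x+\varepsilon]\leq u_i+x+\varepsilon$ for every $\varepsilon>0$, which proves the first claim. If $\pi_i(x)=u_i$, the first claim and \eqref{eq:profit} give
\[
W_i(x)\leq u_i+x\leq W_i(x)-\tfrac12\Pr[M_i=x],
\]
which proves the second.
\end{proof}

Take any two bidders $i$ and $k$. For almost every $t\in(q_i,1)$, the bid $x=b_i(t)$ is a best response of $i$, and $t\leq G_i(x)$ by \eqref{eq:quantile}. Lemma~\ref{lem:ties} then gives
\begin{equation}\label{eq:key}
t\,(u_i+x)\;\leq\;G_i(x)W_i(x)\;=\;G_k(x)W_k(x)\;\leq\;G_k(x)\,(u_k+x),
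\end{equation}
where both middle terms equal $\prod_{j=1}^nG_j(x)$. Each of the next two lemmas uses this inequality once.

\begin{lem}\label{lem:equal}
All the $u_i$ are equal to one number $u$, and $u\geq\lambda$.
\end{lem}

\begin{proof}
In \eqref{eq:key} we have $G_k(x)\leq1$ and $u_i+x=W_i(x)\leq1$, so
\[
u_i-u_k\leq(1-t)(u_i+x)\leq1-t .
\]
Letting $t\to1$ gives $u_i\leq u_k$, for all $i$ and $k$. By Lemma~\ref{lem:ties}, $u_n\geq W_n(0)\geq\lambda$.
\end{proof}

\begin{lem}\label{lem:bid}
If $u>0$, then $u=\lambda$, and for every $i$ we have $b_i=\beta$ almost everywhere on $(q_i,1)$.
\end{lem}

\begin{proof}
Cancelling $u+x>0$ in \eqref{eq:key} leaves $t\leq G_k(b_i(t))$. By \eqref{eq:quantile}, this says that $b_k\leq b_i$ almost everywhere on $(q_i,1)$. Apply this to the pairs $(i,n)$ and $(n,i)$. Since $q_n\leq q_i$, we get $b_i=b_n$ almost everywhere on $(q_i,1)$. So, with probability one, every participant $j$ bids $b_n(t_j)$.

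Fix $t\in(q_n,1)$ such that $x=b_n(t)$ is a best response of $n$. The event
\[
t_j\leq\max\{q_j,t\}\quad\text{for all }j<n
\]
has probability $\Phi(t)$. If it occurs, every participating opponent of $n$ has rank at most $t$, and so bids at most $x$. If it does not, some opponent participates with a rank above $t$, and so bids at least $x$. Therefore
\[
\Pr[M_n<x]\leq\Phi(t)\leq W_n(x).
\]
By Lemma~\ref{lem:ties}, both ends equal $u+x$. Thus $b_n(t)=\Phi(t)-u$ for almost every $t\in(q_n,1)$. Bids are nonnegative, so letting $t\to q_n$ gives $u\leq\Phi(q_n)=\lambda$. With Lemma~\ref{lem:equal} this yields $u=\lambda$, and hence $b_i=b_n=\beta$ almost everywhere on $(q_i,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p_{n-1}<1$, Lemma~\ref{lem:equal} gives $u\geq\lambda>0$ in every equilibrium. By Lemma~\ref{lem:bid}, every equilibrium therefore has the same bid distributions as the profile of Theorem~\ref{thm:exist}. That profile is an equilibrium, with CDFs \eqref{eq:cdf} and profit $\lambda$.

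Bidder $i$ bids within $[\beta(q_i),1-\lambda]$, so any interval of positive density lies in this range. There $z\geq q_i$ by \eqref{eq:z}, and \eqref{eq:cdf} becomes $F_i=(z+p_i-1)/p_i$. Finally, \eqref{eq:cdf} depends on $i$ only through $p_i$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:zero}}

If at least two of the $a_j$ are $0$, then one factor of $\Psi(t)$ is $t$. So $\Psi$ is a continuous, strictly increasing bijection of $[0,1]$, and $\zeta$ is well defined. The profile in the theorem is the one with $G_i=\max\{a_i,\zeta\}$ on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Fix an equilibrium. Here $\lambda=0$, so Lemmas~\ref{lem:equal} and~\ref{lem:bid} force $u=0$. Put $a_i=G_i(0)\in[q_i,1]$. By Lemma~\ref{lem:ties}, $\prod_{j\neq i}a_j=W_i(0)=0$ for every $i$, so at least two of the $a_j$ are $0$. Choose $m$ with $a_m=0$.

By \eqref{eq:quantile}, $b_i(t)>0$ exactly when $t>a_i$. For such $t$ we can still cancel in \eqref{eq:key}, and the pairs $(i,m)$ and $(m,i)$ give $b_i=b_m$ almost everywhere on $(a_i,1)$. Fix $t\in(0,1)$ such that $x=b_m(t)$ is a best response of $m$. The event that $t_j\leq\max\{a_j,t\}$ for all $j\neq m$ has probability $\Psi(t)$. Up to a null set, on this event every opponent of $m$ fails, bids $0$, or bids $b_m(t_j)\leq x$, and off it some opponent bids at least $x$. Hence $\Pr[M_m<x]\leq\Psi(t)\leq W_m(x)$, and Lemma~\ref{lem:ties} gives $b_m(t)=\Psi(t)$. Consequently, for all $i$ and $y\in[0,1]$,
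\[
G_i(y)=\Pr[t_i\leq a_i\text{ or }\Psi(t_i)\leq y]=\max\{a_i,\zeta(y)\}.
\]

Conversely, take any profile of the stated form; each $F_i$ is a CDF because $q_i\leq a_i\leq1$. For $x\in[0,1]$ we have $W_m(x)=\Psi(\zeta(x))=x$. For $i\neq m$, we get $W_i(x)$ from $W_m(x)$ by replacing the factor $\max\{a_i,\zeta(x)\}$ with $\zeta(x)$. So $W_i(x)\leq x$ for every $i$, with equality on $\{0\}\cup[\Psi(a_i),1]$, a set that carries $F_i$. As $W_i$ is continuous and $W_i(0)=0$, we have $\Pr[M_i=x]=0$, and \eqref{eq:profit} gives $\pi_i(x)=W_i(x)-x$. Bids above $1$ lose money. Thus each bidder earns $0$ and cannot do better.
\end{proof}

\end{document}
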